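\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\spin}{\textsf{SPIN}}
\newcommand{\CPI}{\textsf{BPMN+CPI}}
\newcommand{\EI}{\mathbb{EI}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\Win}{\mathit{Win}}

\title{Expected Impacts by Splitting an Integer Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A business process with choices and random events often has to keep several expected costs within given bounds. Chini, Sala, Simonetti, and Zare model such processes by structured acyclic, 1-bounded Petri nets with durations. They show that deciding whether a deterministic strategy meets the bounds is NP-hard and in PSPACE. We give a simpler, complete proof of this theorem. The upper bound becomes a single deterministic recursion that splits an integer budget in two, and the lower bound is a direct reduction from Partition. The same recursion executes a winning strategy in polynomial space. Separately, we show that with durations written in binary the problem is PSPACE-complete, already for two costs.
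\end{abstract}

\section{Introduction}\label{sec:intro}

The Business Process Model and Notation (BPMN) describes how the tasks of a process follow, exclude, or run alongside one another. When a process is repeated many times, its owner cares about the average consumption of money, energy, and labour. Chini, Sala, Simonetti, and Zare~\cite{CSSZ} capture this setting with \CPI, which adds choices, probabilities, and non-negative impact vectors to BPMN. Its semantics is given by timed Petri nets called \spin s. Their main result~\cite[Theorem~1]{CSSZ} concerns structured acyclic \spin s: deciding whether some deterministic strategy keeps the expected impact below a given vector is NP-hard and belongs to PSPACE.

The expected impact is a sum over exponentially many plays. The original algorithm guesses a strategy while traversing these plays, and it carries along a state, an accumulated impact, an accumulated probability, and a rational residual. Our proof removes this bookkeeping in three steps:

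\begin{enumerate}
\item \emph{Integer weights.} After one scaling, each final play contributes a fixed vector of natural numbers. Probabilities play no further role.
\item \emph{A binary tree.} We write computations as bit strings of polynomial length. Nature then has at most two moves at a time, however many random events are simultaneous.
\item \emph{Budget splitting.} Two subtrees fit into a budget $b$ exactly when, for some $x\le b$, one fits into $x$ and the other into $b-x$. Budgets never increase, so their size is bounded from the start.
\end{enumerate}

Section~\ref{sec:related} compares this argument with earlier ones, and Section~\ref{sec:model} recalls the model. Section~\ref{sec:complexity} proves the theorem, using no external result except the NP-hardness of Partition. Two additions follow, neither of which is needed for that proof. Section~\ref{sec:synthesis} extracts a strategy from the recursion, and Section~\ref{sec:gap} proves PSPACE-hardness for binary durations, which settles the exact complexity left open in~\cite{CSSZ}. Section~\ref{sec:conclusion} concludes.

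\section{Related work}\label{sec:related}

\begin{table}[t]
\centering\small
\begin{tabular}{p{2.3cm}p{6.4cm}p{5.6cm}}
 & \textbf{Chini et al.~\cite{CSSZ}} & \textbf{This proof}\\ \hline
Waiting & saturation procedure and a second transition relation & replayed with the given semantics\\ \hline
Nature & probabilistic variants and their enumeration & one bit at a time\\ \hline
Recursion & nondeterministic, four arguments, returns a residual vector & deterministic, two arguments, returns a truth value\\ \hline
Numbers & rationals updated along and across plays & integers bounded by the initial budget\\ \hline
Determinism & needs $\mathrm{NPSPACE}=\mathrm{PSPACE}$ & by construction\\ \hline
NP-hardness & by analogy with a reduction to graph games with three costs & directly on nets, with two costs\\ \hline
\end{tabular}
\caption{The ingredients of the two proofs.}
\label{tab:comparison}
\end{table}

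The only earlier proof of the theorem that we know of is the one outlined in~\cite[Sections~4 and~5.1]{CSSZ}. Table~\ref{tab:comparison} lists its ingredients and what replaces them here.

Splitting a target between two summands is an old idea. It is the usual way to test membership in expressions and circuits built from unions and sums of sets of integers~\cite{SM,MW}. For deterministic policies in constrained Markov decision processes (MDPs), McMahan~\cite{McM} distributes a value demand among successor states. The algorithm closest to ours is that of Brice et al.~\cite[Algorithm~2]{BCCHM}, for multi-environment partially observable MDPs with a finite horizon. It tests achievable payoff vectors in deterministic polynomial space, using two mutually recursive procedures, Bellman updates, and a lemma that confines payoffs to a rational grid. Its actions and observations are listed in the input, whereas one step of a \spin\ can have exponentially many outcomes. Our contribution to the upper bound is the encoding, which makes the plain integer form of the splitting idea sufficient.

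Reducing from Partition without any random event is suggested in~\cite{CSSZ}. Similar subset-sum reductions are known for pure memoryless strategies in multi-objective MDPs~\cite{CMH,DKQR}, and our NP-hardness proof is an instance of that idea. Section~\ref{sec:gap} starts from subset-sum games~\cite{Tra,FJ} and lets nature act as the universal player, as Haase and Kiefer~\cite{HK} do for the probability of staying on budget. The ingredient we add there is a timing test, by which two expected impacts enforce an exact sum.

\section{\CPI\ Processes and Their Nets}\label{sec:model}

We first show the splitting idea on a small process, and then recall the definitions of~\cite{CSSZ}.

\subsection{Motivating Example}

A workpiece turns out to be rough with probability $1/3$ and smooth with probability $2/3$. After seeing which, a worker selects one of two treatments, with impacts $(3,0)$ and $(0,3)$. The rough case thus contributes $(1,0)$ or $(0,1)$ to the expected impact, and the smooth case contributes $(2,0)$ or $(0,2)$. The bound $(1,2)$ can be met because it splits as $(1,0)+(0,2)$. Once the split is fixed, each case can be checked without looking at the other.

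\subsection{Problem Formulation}

\begin{definition}
A \spin\ is a Petri net with places $P$ and transitions $T$, together with impacts $I:T\to\bbN^k$, durations $D:P\to\bbN$, a set $T_p\subseteq T$ of probabilistic transitions, and probabilities $Pr:T_p\to[0,1]$.
\end{definition}

The \emph{structured acyclic} \spin s~\cite[Definition~4]{CSSZ} are the nets of acyclic \CPI\ diagrams. Such a net is an acyclic graph of properly nested single-entry single-exit regions. Its only source is a place $p_0$, and its only sink is a place $p_f$. Every node has at most two incoming edges, at most two outgoing edges, and at most three edges in all. Probabilistic transitions come in pairs with the same input, one output each, and probabilities adding up to $1$.

As in~\cite[Section~2]{CSSZ}, the nets are \emph{1-bounded}: starting from one token in $p_0$, no firing sequence of the underlying Petri net puts two tokens in a place. We make this convention explicit because the original proof also relies on its consequence, Lemma~\ref{lem:once} below.

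A \emph{state} $q:P\to\bbN\cup\{\epsilon\}$ gives the age of the token in each place, with $\epsilon$ for an empty place. The states $q_0$ and $q_f$ have a single token, of age $0$, in $p_0$ and $p_f$ respectively. A transition is \emph{enabled} if each of its input places $p$ holds a token of age at least $D(p)$. An \emph{MNCE} (maximal non-conflicting enabled set) is a maximal set of enabled transitions no two of which touch a common place.

If some transition is enabled, a \emph{step} fires an MNCE: its input places are emptied, its output places receive tokens of age $0$, and all other tokens age by $1$. Otherwise the step is a \emph{wait}, in which all tokens age by $1$. A \emph{computation} $c$ is a finite sequence of steps from $q_0$, and it is \emph{final} if it ends in $q_f$. If $X$ is the set of transitions fired in $c$, we put
\[
I(c)=\sum_{t\in X}I(t),\qquad p(c)=\prod_{t\in X\cap T_p}Pr(t).
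\]

\begin{definition}
A \emph{strategy} $S$ assigns, to each computation whose last state enables a transition, the non-probabilistic part of an MNCE of that state. A \emph{play} of $S$ is a computation in which every MNCE has the non-probabilistic part that $S$ assigns to the preceding steps. The strategy is \emph{winning} for $\EI\in\bbN^k$ if, componentwise,
\[
\sum_{c\text{ a final play of }S}p(c)\,I(c)\le\EI .
\]
\end{definition}

\begin{problem}\label{prob:main}
Given a structured acyclic \spin\ and $\EI\in\bbN^k$, is there a winning strategy for $\EI$?
\end{problem}

The dimension $k$ is part of the input. Integers, including durations, are written in binary, and probabilities are fractions of such integers. The upper bound needs just one structural fact, which is standard for acyclic 1-bounded nets.

\begin{lemma}\label{lem:once}
No transition fires twice in a computation.
\end{lemma}

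\begin{proof}
Listing the members of each MNCE gives a firing sequence of the underlying net. Two consecutive transitions can be swapped if no output of the first is an input of the second. We may therefore sort the sequence along a topological order of the net. A repeated transition now fires twice in a row, so its input place held two tokens, contradicting 1-boundedness.
\end{proof}

\section{Computational Complexity}\label{sec:complexity}

In this section we restate Problem~\ref{prob:main} on a binary tree with integer weights and solve it by one recursion. We then give the lower bound.

\paragraph{The tree.}
Let $n=|T|$, and order $T$ with the non-probabilistic transitions first. Write each MNCE as its characteristic string of $n$ bits. The \emph{code} of a computation is the concatenation of the strings of its MNCEs. By Lemma~\ref{lem:once}, it has at most $n^2$ bits. Since waits are forced, the code determines the computation up to trailing waits.

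The prefixes of codes form a binary tree, whose root is the empty string $\lambda$. Final computations have no trailing waits and nothing fires after them, so their codes are distinct leaves. Let $L$ be the product of the denominators of all $Pr(t)$, and give each leaf $h$ the weight
\[
w(h)=\begin{cases}
L\,p(c)\,I(c)&\text{if $h$ is the code of a final computation $c$,}\\
0&\text{otherwise.}
\end{cases}
\]
By the definition of $p(c)$, we have $w(h)\in\bbN^k$.

Call $h$ a \emph{nature node} if it has two children and the next bit belongs to a probabilistic transition. All other inner nodes are \emph{choice nodes}. A \emph{selection} keeps one child of each choice node and both children of each nature node. Within a step the non-probabilistic bits come first, so a selection fixes the non-probabilistic part of an MNCE and then keeps all of its completions. This is exactly what a strategy does. Hence strategies and selections yield the same sets of final plays.

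For $b\in\bbN^k$, let $\Win(h,b)$ mean that, under some selection, the leaves reachable from $h$ have total weight at most $b$. Problem~\ref{prob:main} asks whether $\Win(\lambda,L\cdot\EI)$ holds.

\begin{lemma}\label{lem:split}
For every node $h$ and every $b\in\bbN^k$,
\[
\Win(h,b)\iff
\begin{cases}
w(h)\le b&\text{at a leaf,}\\
\Win(h',b)\text{ for some child $h'$ of $h$}&\text{at a choice node,}\\
\Win(h0,x)\wedge\Win(h1,b-x)\text{ for some $x\in\bbN^k$, $x\le b$}&\text{at a nature node.}
\end{cases}
\]
\end{lemma}

\begin{proof}
The first two cases restate the definition. At a nature node, take a selection witnessing $\Win(h,b)$, and let $x$ be the total weight reachable from $h0$. As weights lie in $\bbN^k$, we have $x\in\bbN^k$ and $x\le b$, and the weight reachable from $h1$ is at most $b-x$. Conversely, the subtrees of $h0$ and $h1$ are disjoint. Selections for them thus combine into one of weight at most $x+(b-x)=b$.
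\end{proof}

\paragraph{Upper bound.}
Evaluate $\Win(\lambda,L\cdot\EI)$ by Lemma~\ref{lem:split}, trying the children $h'$ or the vectors $x$ one after another in the same space. At most $n^2+1$ calls are nested. Each stores a string of at most $n^2$ bits and two vectors $x\le b\le L\cdot\EI$, all of polynomial length.

The tree itself is never stored. To find the children or the weight of $h$, replay its complete $n$-bit blocks from $q_0$, waiting whenever nothing is enabled. Then try all subsets of $T$ to find the MNCEs that extend the remaining bits. Let $d$ be the largest duration. If nothing is enabled after $d$ consecutive waits, nothing ever will be, and $h$ is a leaf. The replay therefore has at most $(n+1)(d+1)$ steps, so all ages have polynomially many bits. The whole evaluation runs in deterministic polynomial space.

\paragraph{Lower bound.}
A \emph{diamond} consists of an entry place, two opening transitions leading from it into two branches, and two closing transitions leading from the branches to an exit place. It is a \emph{choice} if the opening transitions are non-probabilistic. Unless stated otherwise, a branch is a single place, and impacts and durations are zero. Regions are put in sequence by a transition from the exit of one to the entry of the next.

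Partition asks, given $a_1,\dots,a_m\in\bbN$ in binary with sum $s$, whether some subfamily has sum $s/2$. It is NP-hard~\cite{Karp}. Put $m$ choices in sequence, give the opening transitions of the $i$-th the impacts $(2a_i,0)$ and $(0,2a_i)$, and let $\EI=(s,s)$. This net is structured and acyclic. A strategy has one final play, of probability $1$, which amounts to picking an arbitrary subfamily. If the subfamily has sum $y$, the impact is $(2y,2s-2y)$. This is at most $(s,s)$ exactly when $y=s/2$.

\medskip
Together, the two bounds prove the theorem of Chini et al.

\begin{theorem}\label{thm:main}
Problem~\ref{prob:main} is in PSPACE, and it is NP-hard even for $k=2$.
\end{theorem}

\section{Synthesizing Strategies}\label{sec:synthesis}

In~\cite[Section~5]{CSSZ}, strategies are obtained by a separate NEXPTIME procedure based on reachability games. Lemma~\ref{lem:split} provides one directly.

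On a positive instance, the controller stores a pair $(h,b)$ satisfying $\Win(h,b)$, starting with $(\lambda,L\cdot\EI)$. At a choice node it moves to the first child $h'$ with $\Win(h',b)$. At a nature node it finds the first $x$ that satisfies the lemma, and continues with $(h0,x)$ or $(h1,b-x)$ according to the observed bit. The budgets at the reachable leaves add up to $L\cdot\EI$, and each covers the weight of its leaf. The resulting strategy is therefore winning, and each of its moves is computed in polynomial space.

\section{Closing the Complexity Gap}\label{sec:gap}

We now show that the upper bound of Theorem~\ref{thm:main} is tight. The reduction starts from the following problem, which is PSPACE-complete~\cite[Lemma~2]{FJ}; see also~\cite{Tra}.

\begin{problem}[Subset-sum game]\label{prob:ssg}
The input consists of pairs $\{a_1,b_1\},\dots,\{a_{2m},b_{2m}\}$ of natural numbers, with $m\ge1$, and a target $K$, all in binary. For $i=1,\dots,2m$ in turn, a number $x_i\in\{a_i,b_i\}$ is picked, by the universal player for odd $i$ and by the existential player for even $i$. Can the existential player force $\sum_i x_i=K$?
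\end{problem}

We turn the sum into elapsed time. Two parallel threads each toss a coin, and the bound on the impacts forces each thread to report the other's outcome immediately after its own toss. Both can do so only if the tosses are simultaneous.

\paragraph{The net.}
A \emph{coin} is a diamond whose opening transitions form a probabilistic pair. Let $r=2^{m+2}$ and $\gamma=1/r$. A transition from $p_0$ starts two threads.
\begin{enumerate}
\item Thread~1 is a sequence of $2m$ diamonds. The $i$-th is a fair coin for odd $i$ and a choice for even $i$, and its branches have durations $a_i$ and $b_i$.
\item Thread~2 is a single place of duration $K+6m-1$.
\end{enumerate}
Each thread is followed by its own \emph{test}, a coin that shows heads with probability $\gamma$. The tails branch of a test is a choice between two \emph{answers}: the opening transition \emph{yes} has impact $(r^2,0)$, and \emph{no} has impact $(0,r^2)$. A last transition joins the two tests into $p_f$. We set
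\[
\EI=\bigl(2(r-1),\,2(r-1)^2\bigr)=r^2\bigl(2\gamma(1-\gamma),\,2(1-\gamma)^2\bigr).
\]
The net is structured and acyclic, and it is built in polynomial time.

The threads never conflict and MNCEs are maximal. So, apart from waiting at the final join, a token that enters a place $p$ leaves it exactly $D(p)+1$ steps later. Thread~1 passes through $6m$ places before its test. If $x_i$ is the duration of the branch taken in the $i$-th diamond, the two tests are tossed at steps
\[
\tau_1=2+6m+\textstyle\sum_i x_i\qquad\text{and}\qquad\tau_2=2+6m+K .
\]
If test $j$ shows tails, its answer fires at step $\tau_j+1$, and the strategy determines it from the first $\tau_j$ steps. Every coin is tossed in every final play. The final plays of a strategy thus correspond to the outcomes of the $m$ fair coins and the two tests.

\begin{lemma}\label{lem:test}
A strategy is winning if and only if, in all its final plays, each answer is \emph{yes} when the other test shows heads and \emph{no} when the other test shows tails.
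\end{lemma}

\begin{proof}
Let $y$ be the expected number of \emph{yes} answers. The expected number of answers is $2(1-\gamma)$, so the expected impact is $r^2\bigl(y,\,2(1-\gamma)-y\bigr)$. The strategy therefore wins exactly when $y=2\gamma(1-\gamma)$. This is the probability that exactly one test shows heads, so the stated rule wins.

Conversely, suppose $y=2\gamma(1-\gamma)$. A single play in which both tests show tails has probability $2^{-m}(1-\gamma)^2$, which exceeds $y$ because $r-1>2^{m+1}$. Such a play contains no \emph{yes}. A play in which both tests show heads contains no answer. The remaining plays have one answer each, and their probabilities are positive and add up to $y$. All their answers must therefore be \emph{yes}.
\end{proof}

Suppose that the existential player wins the game. The controller follows her strategy in thread~1, so that $\tau_1=\tau_2$ in every play. Both test outcomes are then known before any answer is due, and the controller answers as in Lemma~\ref{lem:test}.

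Conversely, let $S$ be winning, and consider a final play in which both tests show tails. Both answers are \emph{no}. If $\tau_1<\tau_2$, change the outcome of test~2 to heads and keep the outcomes of all other coins. The first $\tau_1$ steps are unchanged, so test~1 still answers \emph{no}, contradicting Lemma~\ref{lem:test}. The case $\tau_2<\tau_1$ is symmetric. Hence $\sum_i x_i=K$ whenever both tests show tails, whatever the fair coins do. Among these plays, each choice of an $x_i$ depends only on the earlier fair coins. These choices form a winning strategy for the existential player.

With Theorem~\ref{thm:main}, this gives the exact complexity.

\begin{theorem}\label{thm:complete}
With durations written in binary, Problem~\ref{prob:main} is PSPACE-complete, even for $k=2$.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

Once probabilities are absorbed into integer weights and steps are read bit by bit, the PSPACE bound of Chini et al.\ follows from the three cases of Lemma~\ref{lem:split}. A sequence of choices gives NP-hardness. The same lemma provides a controller that runs in polynomial space, and a separate reduction shows that the problem is PSPACE-complete.

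The recursion searches exhaustively over budgets, so it is not meant as a practical algorithm. The reduction of Section~\ref{sec:gap} uses both parallel threads and binary durations, and we leave open the exact complexity when either is unavailable.

\end{document}
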